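# Near-Minimax Compressive Sensing of Signals from an Unknown GMM with Sparse Precision Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reconstruction of $N$ signals in $\mathbb R^n$ drawn from an unknown $K$-component Gaussian mixture model (GMM), each seen through $m<n$ random linear measurements. Yang, Liao, Chen and Carin (2014) bounded the distance between the learned reconstruction and that of an oracle who knows the model. Their theorem (i) treats a single Gaussian, and (ii) gives a bound that does not vanish as $N$ grows. We remove both limitations. If each precision matrix has at most $s$ nonzero off-diagonal entries, maximum marginal likelihood has average squared distance $\frac nm\cdot\frac{K(n+s)}N$ from the oracle, up to logarithmic factors. The components need not be separated, and their weights may be arbitrarily small. The bound holds for every $m\ge1$ if the components share a mean, and for logarithmically many measurements otherwise. We prove lower bounds of the same order, and show that the rate can fail polynomially for distinct means when $m=1$.

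## 1 Introduction

Under a GMM prior, the minimum mean squared error (MMSE) reconstruction from linear measurements has a closed form, and its performance is well understood when the prior is known [3]. Yang et al. [1, 2] instead learn the GMM from the measurements being reconstructed. The question is how much accuracy this costs.

Theorem 3 of [1] addresses the question for $K=1$, under smallness conditions on the errors of the fitted model. Its bound on the average distance to the oracle is proportional to $\sqrt{(\log n)/N}+\upsilon$, where $\upsilon$ is the average trace of the posterior covariance. The covariance eigenvalues in [1] are bounded below by a constant $\tau_1$, which forces $\upsilon\ge(n-m)\tau_1$. Thus the bound does not tend to zero for any $m<n$.

Other work treats parts of the problem. Rates are known for one covariance matrix under independent random projections [4], and for one sparse precision matrix under missing data [5]. Identifiability from incomplete measurements is studied in [6], and consistency of learned posterior means in random-coefficient models in [7]. Distance to the oracle is the *regret* of empirical Bayes theory, which bounds it by the Hellinger distance between marginal densities [8, 9, 10]. The sharp scalar inequality is due to Chen and Wu [11], and Lee and Ma [12] give related dimension-free comparisons of divergences. These inequalities concern signals observed in every coordinate, where Tweedie's formula recovers the posterior mean from the marginal density. That formula gives no information on the null space of a sensing matrix. We know of no earlier near-optimal regret bound for high-dimensional GMMs learned from compressive measurements. This paper makes two contributions.

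First, we prove a regret–Hellinger inequality for compressive measurements. Apart from logarithms, it depends on the dimensions and on $K$ only through the factor $n/m$. It leads to a reconstruction bound that holds simultaneously for all candidate GMMs, without sample splitting.

Second, we prove lower bounds for arbitrary reconstruction methods. They establish the optimality of the rate and the need for a condition on $m$.

**Notations.** A prime denotes transposition. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. A number $\tau\ge2$ is fixed throughout. Positive constants $c,C$, with or without subscripts, depend only on $\tau$, and $a\asymp b$ means $ca\le b\le Ca$.

## 2 Learning the GMM from Random Linear Measurements

### 2.1 Reconstruction under a given GMM

Call $\mathcal N(\mu,\Sigma)$ *admissible* if $|\mu|\le\tau\sqrt n$ and $\tau^{-1}I\preceq\Sigma\preceq\tau I$. Let $\mathcal G_K$ be the set of mixtures of at most $K$ admissible components. For an unknown $p\in\mathcal G_K$, we observe $\Phi_i$ and
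$$y_i=\Phi_ix_i+\epsilon_i,\qquad x_i\sim p,\quad \epsilon_i\sim\mathcal N(0,R_i),\qquad i=1,\dots,N.$$
Here $\Phi_i$ is uniform among $m\times n$ matrices with orthonormal rows, $1\le m<n$, and all $x_i,\Phi_i,\epsilon_i$ are independent. The $R_i$ are known and satisfy $0\preceq R_i\preceq\tau I$, so noise-free measurements are included. Some diversity among the $\Phi_i$ is necessary: with one fixed matrix, the null-space part of the mean is unidentifiable.

Sensing matrices with i.i.d. Gaussian entries reduce to this model. One conditions on $\Phi_i\Phi_i'$ and multiplies $y_i$ by $(\Phi_i\Phi_i')^{-1/2}$. Our results apply whenever the transformed noise covariances are at most $\tau I$.

Drop the index $i$. For a component $k$, put $S_k=\Phi\Sigma_k\Phi'+R$ and
$$f_k=\mathcal N(y\,|\,\Phi\mu_k,S_k),\qquad u_k=-S_k^{-1}(y-\Phi\mu_k),\qquad \eta_k=\mu_k-\Sigma_k\Phi'u_k .$$
For a GMM $q$ with weights $\pi_k$, put
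$$f_q=\sum_k\pi_kf_k,\qquad \rho_k=\frac{\pi_kf_k}{f_q},\qquad u_q=\sum_k\rho_ku_k,\qquad \eta_q=\sum_k\rho_k\eta_k .$$
Then $u_q=\nabla_y\log f_q$, and $\eta_q$ is the posterior mean under $q$. Also
$$\Phi\eta_q=y+Ru_q. \tag{1}$$

### 2.2 Marginal likelihood with sparse precision matrices

Let $s(q)$ be the largest number of nonzero off-diagonal entries among the precision matrices $\Omega_k=\Sigma_k^{-1}$ of $q$. The marginal log-likelihood is $\mathcal L(q)=\sum_i\log f_q(\Phi_i,y_i)$, where the $i$th term uses $R_i$. We consider
$$q^*\in\arg\max_{q\in\mathcal G_K}\ \{\mathcal L(q)-C_*KL\,s(q)\}, \tag{2}$$
with $C_*$ and the logarithmic factor $L$ given in Theorem 3. This estimator does not use the true sparsity level.

## 3 Theoretical Analysis

Theorems 1 and 2 relate reconstruction error to the distribution of one measurement. Theorem 3 is the main bound, and Theorems 4 and 5 describe its sharpness. All proofs are in the Supplementary Material.

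The symbol $\int$ averages over $\Phi$ and integrates over $y$. We write $H^2(p,q)=\int(\sqrt{f_p}-\sqrt{f_q})^2$.

**Definition 3.1** *The oracle reconstruction is $\widehat x_i=\eta_p(\Phi_i,y_i)$. The error of reconstructions $\widetilde x_i$ is*
$$\mathcal R=\frac1N\sum_{i=1}^N|\widetilde x_i-\widehat x_i|^2 .$$
*We write $\mathcal R(q)$ when $\widetilde x_i=\eta_q(\Phi_i,y_i)$.*

The quantity bounded in [1] is $\frac1N\sum_i|\widetilde x_i-\widehat x_i|\le\sqrt{\mathcal R}$. Moreover, $\mathbb E\mathcal R$ is exactly the excess of the mean squared error over the MMSE.

**Definition 3.2** *Condition $\mathrm A(L)$ holds if $L\ge\log(2Kn)$ and either (a) the components of $p$ have a common, unknown mean, or (b) $m\ge C_0L$, for a sufficiently large constant $C_0$.*

Alternative (a) is automatic in the case $K=1$ analyzed in [1].

### 3.1 Theoretical results

**Theorem 1** *Under $\mathrm A(L)$, every $q\in\mathcal G_K$ satisfies*
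$$\int f_p\Big(\frac{f_q}{f_p+f_q}\Big)^2|\eta_q-\eta_p|^2\le C\,\frac nm\,L^7\big\{H^2(p,q)+e^{-8L}\big\}.$$

The proof differentiates the likelihood along a random rotation of $\Phi$, which exposes the null-space part of the posterior mean. Related identities appear in the random-coefficient literature [13]. We control the derivative by polynomial approximation and a Bernstein inequality, a strategy used in [11] (see also [14]). Applying it along a stationary curve avoids a loss in the dimension. A weighted Hardy inequality then gains the factor $1/m$.

The weight in Theorem 1 discounts regions that $q$ misses. The next theorem charges errors in those regions to the likelihood.

**Theorem 2** *Under $\mathrm A(L)$, every $q\in\mathcal G_K$ satisfies*
$$\int\sqrt{f_pf_q}\,\exp\Big\{\frac{c\,m}{nL^7}|\eta_q-\eta_p|^2\Big\}\le1+e^{-L}.$$

**Theorem 3** *Let $0<\alpha\le1$ and $L=\log(2KnN/\alpha)$, and assume $\mathrm A(L)$. With probability at least $1-\alpha$, simultaneously for all $q\in\mathcal G_K$,*
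$$\mathcal R(q)\le\frac{CnL^7}{mN}\Big\{\mathcal L(p)-\mathcal L(q)+C_*K\big(n+s(q)\big)L\Big\}. \tag{3}$$
*On the same event, if $s(p)\le s$, the estimator (2) satisfies*
$$\mathcal R(q^*)\le C\,\frac nm\,\frac{K(n+s)}{N}\,L^8. \tag{4}$$
*So does every $q\in\mathcal G_K$ with $s(q)\le s$ and $\mathcal L(q)\ge\mathcal L(p)$.*

Up to logarithms, the excess error per coordinate is therefore the number of parameters divided by the total number $mN$ of scalar measurements. It tends to zero even though each signal remains uncertain. Inequality (3) also applies to any local optimum in $\mathcal G_K$, at the price of its likelihood deficit.

Since $|\eta_q|^2\le C(n+|y|^2)$, we have $\mathbb E\mathcal R(q^*)^2\le Cn^2$. Taking $\alpha=N^{-2}$ and using Cauchy–Schwarz on the exceptional event gives
$$\mathbb E\mathcal R(q^*)\le C\min\Big\{n,\ \frac nm\frac{K(n+s)}N\log^8(2KnN)\Big\}. \tag{5}$$

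For $0\le s\le n(n-1)$, let $\mathcal R^*$ be the minimax value of $\mathbb E\mathcal R$ over $\{p\in\mathcal G_K:s(p)\le s\}$. Each $\widetilde x_i$ may be any function of all the data.

**Theorem 4** *Let $m\le n/2$, and suppose $K=1$ or $m\ge C\log(2KnN)$. Then*
$$\mathcal R^*\ge c\min\Big\{n,\frac{Kn^2}{mN}\Big\}.$$
*If also $N\ge K(n+s)^2/m^2$, then*
$$\mathcal R^*\ge c\,\frac nm\,\frac{K(n+s)}N .$$

Under these conditions on $m$, (5) is optimal up to logarithms for every $N$ when $s=O(n)$. This includes the pixel-neighborhood graphs of [1]. For denser graphs, it is optimal up to logarithms in the stated range of $N$.

**Theorem 5** *Let $\tau=21$, $m=1$, $R_i=0$, $s=0$, $n=\lceil\log N\rceil$ and $K=\lceil N^{1/4}\rceil+2$. Then $\mathcal R^*\ge N^{-3/5}$ for all large $N$.*

Here the right side of (5) is $N^{-3/4+o(1)}$. Hence Condition $\mathrm A(L)$ cannot simply be omitted, whatever estimator is used.

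## 4 Conclusions

A GMM learned only from random compressive measurements approaches the oracle reconstruction at the rate $nK(n+s)/(mN)$, up to logarithms. This replaces the non-vanishing single-Gaussian bound of [1] with a near-minimax bound for mixtures. The guarantee is statistical: we do not show that (2) can be computed efficiently, or that the variational EM algorithm of [1] attains its likelihood. The optimal logarithmic factor and the smallest sufficient $m$ for distinct means remain open.

# Supplementary Material

## 1 Preliminary Results

Write $P=\Phi'\Phi$ and $Q=I-P$. We use three standard facts.

**Concentration of $\Phi$.** Suppose $F(\Phi)\ge0$ is $C\sqrt n$-Lipschitz in Frobenius norm, and let $D=\mathbb EF^2$. Concentration on $SO(n)$ [17, Section 5.2] gives $\mathbb E\exp\{c(F-\sqrt D)^2\}\le2$. Consequently, for $0\le t\le c$,
$$\mathbb Ee^{tF^2}\le2e^{2tD},\qquad \mathbb Ee^{-tF^2}\le2e^{-tD/2}. \tag{6}$$

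**Gaussian quadratic forms** [17, Chapter 6]. For standard normal $\xi$, we have $\mathbb Ee^{t|B\xi|^2}\le e^{2t\|B\|_F^2}$ whenever $0\le t\|B\|^2\le1/4$. For symmetric $B$ and $t\ge1$, with probability at least $1-e^{-t}$,
$$|\xi'B\xi-\operatorname{tr}B+\beta'\xi|\le C\{\sqrt t(\|B\|_F+|\beta|)+t\|B\|\}. \tag{7}$$

**Moments of $P$.** Since $P_{11}\sim\mathrm{Beta}(m/2,(n-m)/2)$ and $P^2=P$,
$$a_1:=\mathbb EP_{11}^2=\frac{m(m+2)}{n(n+2)},\qquad a_2:=\mathbb EP_{12}^2=\frac{m(n-m)}{n(n-1)(n+2)} .$$
Diagonalizing a symmetric matrix $\Delta$ gives
$$\mathbb E\|\Phi\Delta\Phi'\|_F^2=(a_1-a_2)\|\Delta\|_F^2+a_2(\operatorname{tr}\Delta)^2. \tag{8}$$
Here $a_1-a_2\ge m^2/(2n^2)$ and $a_1,a_2\le3m^2/n^2$.

The first lemma says that two components give similar reconstructions wherever they overlap. Related comparisons of overlapping components appear in [15, 16].

**Lemma 1** *For admissible components $k,l$, put $\delta=\mu_l-\mu_k$, $\Delta=\Sigma_l-\Sigma_k$ and*
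$$F^2=|\Phi\delta|^2+\|\Phi\Delta\Phi'\|_F^2,\qquad D_{kl}=\mathbb EF^2,\qquad X_{kl}=\frac mn|\eta_k-\eta_l|^2+|u_k-u_l|^2 .$$
*Then*
$$\int\sqrt{f_kf_l}\,e^{c_1X_{kl}}\le2e^{-cD_{kl}}. \tag{9}$$
*For $t\ge1$, with probability at least $1-3e^{-t}$ under component $k$, the function $h=\log(f_l/f_k)$ satisfies*
$$|h|\le C(D_{kl}+t),\qquad h\le-cD_{kl}+Ct. \tag{10}$$

*Proof:* Let $\xi=S_k^{-1/2}(y-\Phi\mu_k)$, $\beta=S_k^{-1/2}\Phi\delta$ and $T=S_k^{1/2}S_l^{-1}S_k^{1/2}$. The eigenvalues $t_j$ of $T$ lie in $[c,C]$, and $\|T-I\|_F^2+|\beta|^2\asymp F^2$. For fixed $\Phi$,
$$\int_{\mathbb R^m}\sqrt{f_kf_l}\,dy=\prod_j\Big(\frac{2\sqrt{t_j}}{1+t_j}\Big)^{1/2}e^{-\delta'\Phi'(S_k+S_l)^{-1}\Phi\delta/4}\le e^{-cF^2}.$$
Admissibility makes $F$ a $C\sqrt n$-Lipschitz function, so (6) gives
$$\mathbb E_ke^{h/2}=\int\sqrt{f_kf_l}\le2e^{-cD_{kl}}. \tag{11}$$
Markov's inequality yields the second bound in (10). For the first, note that
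$$2h=\log\det T+|\xi|^2-(\xi-\beta)'T(\xi-\beta).$$
Its conditional mean given $\Phi$ is at most $CF^2$ in absolute value. By (7) and (6), $|h|\le C(F^2+t)\le C(D_{kl}+t)$ with probability at least $1-2e^{-t}$.

Direct calculation gives
$$u_l-u_k=S_k^{-1/2}\{(I-T)\xi+T\beta\},$$
$$\eta_l-\eta_k=(I-\Sigma_l\Phi'S_l^{-1}\Phi)(\delta+\Delta\Phi'S_k^{-1/2}\xi).$$
For small $t>0$, it follows that $\mathbb E_k[e^{tX_{kl}}\mid\Phi]\le e^{CtF_1^2}$, where
$$F_1^2=F^2+\tfrac mn\big(|\delta|^2+\|\Delta\Phi'\|_F^2\big).$$
The function $F_1$ is also $C\sqrt n$-Lipschitz, and (8) gives $\mathbb EF_1^2\le3D_{kl}$. Hence $\mathbb E_ke^{tX_{kl}}\le2e^{CtD_{kl}}$, and the same holds under $l$. By Cauchy–Schwarz,
$$\int\sqrt{f_kf_l}\,e^{c_1X_{kl}}\le\Big(\int\sqrt{f_kf_l}\Big)^{1/2}\Big(\int\frac{f_k+f_l}2e^{2c_1X_{kl}}\Big)^{1/2}.$$
Now (11) gives (9) for small $c_1$. ∎

Let $p,q\in\mathcal G_K$ have weights $\pi_k,\pi_l^q$ and posterior weights $\rho_k,\rho_l^q$. Since $\rho_k\rho_l^q\le(\rho_k\rho_l^q)^{1/2}$,
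$$\sqrt{f_pf_q}\,\rho_k\rho_l^q\le\sqrt{\pi_k\pi_l^qf_kf_l}. \tag{12}$$
Jensen's inequality and (9) therefore give
$$\int\sqrt{f_pf_q}\,\exp\Big\{c_1\sum_{k,l}\rho_k\rho_l^qX_{kl}\Big\}\le2K. \tag{13}$$

**Lemma 2** *Let $\psi$ be holomorphic on $|\theta|\le r$ and bounded there by $M$. For an integer $J\ge1$, put $\theta_j=\frac r2\sin\frac{\pi j}{4J}$, $1\le j\le8J$. There are probability weights $w_j$, depending only on $J$, such that*
$$\sup_{|\theta|\le r/(4J)}|\psi(\theta)|\le7\Big(\max_j|\psi(\theta_j)|+M2^{-J}\Big), \tag{14}$$
$$|\dot\psi(0)|\le\frac{2J}r\Big(\sum_jw_j|\psi(\theta_j)|+M2^{-J}\Big). \tag{15}$$

*Proof:* The degree-$J$ Taylor polynomial $\psi_J$ has error at most $M2^{-J}$ on $|\theta|\le r/2$. The function $g(\omega)=\psi_J(\frac r2\sin\omega)$ is a trigonometric polynomial of degree at most $J$. The interpolation formula of M. Riesz [18] states that
$$\dot g(\omega)=\sum_{j=1}^{2J}b_j\,g\Big(\omega+\frac{(2j-1)\pi}{2J}\Big),\qquad \sum_j|b_j|=J,$$
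with coefficients depending only on $J$. Taking $\omega=0$ gives (15).

The formula also gives $\sup_{\mathbb R}|\dot g|\le J\sup_{\mathbb R}|g|$. Thus $\sup_{\mathbb R}|g|\le2\max_j|g(\pi j/4J)|$, and Taylor expansion gives $|g(\omega)|\le e\sup_{\mathbb R}|g|$ for complex $|\omega|\le1/J$. Every $|\theta|\le r/(4J)$ equals $\frac r2\sin\omega$ for such an $\omega$. This proves (14). ∎

## 2 Proof of Theorem 1

Put $\bar q=(p+q)/2$ and
$$d=\eta_{\bar q}-\eta_p=\frac{f_q}{f_p+f_q}(\eta_q-\eta_p),\qquad v=u_{\bar q}-u_p,\qquad w=Qd.$$
We must bound $\mathbb E|d|^2$ under $p$. By (1), $|d|^2=|w|^2+|Rv|^2$.

**Step 1: a stationary curve.** Independently draw $\Phi$, $\epsilon$, a label $z$ with law $\pi$, vectors $\xi,\zeta\sim\mathcal N(0,I_n)$, and a Haar matrix $O\in O(n)$. The matrix $A=(O-O')/2$ is skew-symmetric, with $\|A\|\le1$. Define
$$\Phi_\theta=\Phi e^{\theta A},\qquad x_\theta=\mu_z+\Sigma_z^{1/2}(\xi\cos\theta+\zeta\sin\theta),\qquad y_\theta=\Phi_\theta x_\theta+\epsilon .$$
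Given $z$, the pair $(\Phi_\theta,y_\theta)$ has the measurement law of component $z$ for every real $\theta$.

Let $\lambda(\theta)=\log(f_{\bar q}/f_p)(\Phi_\theta,y_\theta)$. Since $|\log\frac{1+t^2}2|\le|t-1|$ for $t\ge0$,
$$\mathbb E\lambda(\theta)^2\le H^2(p,q)\qquad\text{for all real }\theta. \tag{16}$$

Put $V=n+|\xi|^2+|\zeta|^2+|\epsilon|^2$. Then $\mathbb EV^4\le Cn^4$, and $V\le C(n+L)$ except with probability $e^{-20L}$. At $\theta=0$, all of $|x_0|^2,|\eta_l|^2,|u_l|^2$ are at most $CV$. Since $n\le e^L$, Cauchy–Schwarz gives
$$\mathbb E[V^21_{\mathcal B}]\le Ce^{-8L}\quad\text{whenever }\Pr(\mathcal B)\le Ce^{-20L}. \tag{17}$$

**Step 2: an upper bound on the derivative.** We prove
$$\mathbb E\dot\lambda(0)^2\le CL^6\{H^2(p,q)+e^{-8L}\}. \tag{18}$$
For each component $l$ of $p$ or $q$, put $h_l(\theta)=\log(f_l/f_z)(\Phi_\theta,y_\theta)$. For complex $\theta$, the matrix $S_l(\theta)=\Phi e^{\theta A}\Sigma_le^{-\theta A}\Phi'+R$ satisfies
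$$\|S_l(\theta)-S_l(0)\|\le\tau(e^{2|\theta|}-1).$$
This is at most $1/(2\tau)$ on a disk of constant radius $r_0$. The power series for the inverse and the log-determinant show that $h_l$ is holomorphic on this disk, with $|h_l|\le CV$. In particular, $|\dot\lambda(0)|\le2\max_l|\dot h_l(0)|\le CV$.

Take $J=\lceil20L\rceil$ and the nodes $\theta_j$ of Lemma 2 for radius $r_0$. These nodes include $0$. Let $\mathcal E$ be the event on which

- $\pi_z\ge e^{-21L}$ and $V\le C(n+L)$;
- every $h_l(\theta_j)$ satisfies (10) with $k=z$ and $t=22L$.

Stationarity and a union bound give $\Pr(\mathcal E^c)\le Ce^{-20L}$.

Work on $\mathcal E$. By (14), $|h_l|\le C(D_{zl}+L)$ on $|\theta|\le r_0/(4J)$. For a small constant $\gamma$, Schwarz's lemma then gives
$$|h_l(\theta)-h_l(0)|\le C\gamma(1+D_{zl}/L)\qquad\text{on }|\theta|\le r_1:=\gamma/L^2 .$$
Recall that $h_l(0)\le-cD_{zl}+CL$. Choosing $C_1$ large and then $\gamma$ small, we obtain on this disk
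$$\operatorname{Re}h_l(\theta)\le-30L\ \text{ if }D_{zl}>C_1L,\qquad |h_l(\theta)-h_l(0)|\le0.1\ \text{ otherwise}.$$

Let $G(\theta)$ be the average of the $e^{h_l(\theta)}$ with the weights of either $p$ or $\bar q$. Since $h_z=0$, we have $G(0)\ge e^{-21L}/2$. Therefore
$$|G(\theta)-G(0)|\le(e^{0.1}-1)G(0)+2e^{-30L}\le G(0)/2 .$$
The function $\lambda$ is the logarithm of the ratio of these two averages. Hence $\lambda(\theta)-\lambda(0)$ extends holomorphically to $|\theta|\le r_1$, where it is bounded by $2$.

Apply (15) at radius $r_1$, whose nodes $\theta_j^1$ are deterministic. By Jensen's inequality,
$$\dot\lambda(0)^21_{\mathcal E}\le CL^6\Big(\sum_jw_j|\lambda(\theta_j^1)-\lambda(0)|^2+4^{-J}\Big).$$
Take expectations using (16), and use (17) on $\mathcal E^c$. This proves (18).

**Step 3: a lower bound on the derivative.** The density $f_q(\Phi,y)$ is defined for every $\Phi$ of full row rank. Its derivative in a direction $E\in\mathbb R^{m\times n}$ is
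$$\partial_Ef_q=-\operatorname{div}_y(f_qE\eta_q).$$
To see this, differentiate $\mathbb E\varphi((\Phi+tE)x+\epsilon)$ at $t=0$ for a test function $\varphi$, condition on $y$, and integrate by parts.

Write $\nabla d'$ for the $m\times n$ matrix with entries $\partial d_j/\partial y_a$. Applying the identity to $\bar q$ and $p$, the chain rule gives
$$\dot\lambda(0)=\langle M,\Phi A\rangle+v'\Phi\Sigma_z^{1/2}\zeta,\qquad M=v(x_0-\eta_{\bar q})'-u_pd'-\nabla d' .$$
Both $M$ and $v$ depend only on $(\Phi,\epsilon,z,\xi)$. The entries of $O$ are centered and uncorrelated, with variance $1/n$. Hence
$$\mathbb E_O\langle M,\Phi A\rangle^2=\frac{\|\Phi'M-M'\Phi\|_F^2}{4n}\ge\frac{\|MQ\|_F^2}{2n},$$
where we retained the two off-diagonal blocks with respect to $P,Q$. Averaging also over $\zeta$,
$$\mathbb E\dot\lambda(0)^2\ge\frac1{2n}\mathbb E\|MQ\|_F^2+\frac1\tau\mathbb E|v|^2. \tag{19}$$
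By (17), $\mathbb E\big[|v|^2|x_0-\eta_{\bar q}|^2\big]\le C(n+L)\mathbb E|v|^2+Ce^{-8L}$. Thus
$$\mathbb E\|u_pw'+\nabla w'\|_F^2\le C(n+L)\,\mathbb E\dot\lambda(0)^2+Ce^{-8L}. \tag{20}$$

**Step 4: a Hardy inequality.** Let $\varphi(y)$ be a smooth function and $b(y)$ a smooth vector field, both of polynomial growth together with their first derivatives. Expand $\int f_p|\nabla\varphi+u_p\varphi+b\varphi|^2\ge0$ and integrate $b'\nabla(\varphi^2)$ by parts. This gives
$$\int f_p|\nabla\varphi+u_p\varphi|^2\ge\int f_p\,W\varphi^2,\qquad W=\operatorname{div}b-u_p'b-|b|^2 .$$
Summing over the coordinates of $w$, the left side of (20) is at least $\mathbb E[W|w|^2]$.

Under alternative (a), let $\mu$ be the common mean and take $b=(y-\Phi\mu)/(2\tau)$. Since $S_k\preceq2\tau I$, we have $-u_p'b\ge|b|^2$. Thus $W\ge m/(2\tau)$.

Under alternative (b), take $b=-u_p$. Then
$$W=-\operatorname{div}u_p=\sum_k\rho_k\operatorname{tr}S_k^{-1}-\Xi\ge\frac m{2\tau}-\Xi,\qquad \Xi=\frac12\sum_{k,l}\rho_k\rho_l|u_k-u_l|^2 .$$
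A logarithmic bound on $\Xi$ for isotropic mixtures appears in [16]. Here (13) with $q=p$ gives
$$\Pr\{\Xi>m/(4\tau)\}\le2Ke^{-cm}\le e^{-20L}$$
when $C_0$ is large. Also $(m+\Xi)|w|^2\le CV^2$, so (17) applies to this event.

In both cases,
$$\mathbb E[W|w|^2]\ge\frac m{4\tau}\mathbb E|w|^2-Ce^{-8L}.$$
Combining this with (18)–(20) yields
$$\mathbb E|d|^2\le\mathbb E|w|^2+\tau^2\mathbb E|v|^2\le C\,\frac{n+L}m\,L^6\{H^2(p,q)+e^{-8L}\}.$$
Finally, $n+L\le2nL$. ∎

## 3 Proof of Theorem 2

Put $X=\frac mn|\eta_q-\eta_p|^2$ and $H^2=H^2(p,q)$. By convexity and (13), $\int\sqrt{f_pf_q}\,e^{c_1X}\le2K$.

Let $C_2=6/c_1$ and $\kappa=c_2/L^7$, with $c_2$ small enough that $\kappa\le c_1/2$ and $\kappa C_2L\le1$. Then
$$\int_{X>C_2L}\sqrt{f_pf_q}\,e^{\kappa X}\le2Ke^{-3L}\le e^{-L}/2 .$$

On $\{X\le C_2L\}$ we have $e^{\kappa X}\le1+2\kappa X$. Split this region according to $t=\sqrt{f_q/f_p}$. If $t\in[1/2,2]$, then
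$$\sqrt{f_pf_q}\le50f_p\Big(\frac{f_q}{f_p+f_q}\Big)^2,$$
so Theorem 1 applies. Otherwise $\sqrt{f_pf_q}\le2(\sqrt{f_p}-\sqrt{f_q})^2$. Therefore
$$\int_{X\le C_2L}\sqrt{f_pf_q}\,X\le CL^7(H^2+e^{-8L})+2C_2LH^2 .$$
Since $\int\sqrt{f_pf_q}=1-H^2/2$, we obtain
$$\int\sqrt{f_pf_q}\,e^{\kappa X}\le1-\frac{H^2}2+Cc_2(H^2+e^{-8L})+\frac{e^{-L}}2 .$$
This is at most $1+e^{-L}$ for small $c_2$. ∎

## 4 Proof of Theorem 3

**Discretization.** With probability at least $1-Ne^{-L}\ge1-\alpha/2$, all measurements satisfy $|y_i|^2\le C(n+L)$. For such $y$, every admissible component has $|\log f_k|,|\eta_k|\le\Gamma:=C_3e^L$, where $C_3$ is large.

Raise all weights of $q$ to at least $e^{-3\Gamma}$ and renormalize. Since $e^{-\Gamma}\le f_k\le e^\Gamma$, this changes $\log f_q$ and $\eta_q$ by at most $CK\Gamma e^{-\Gamma}\le1/(2N)$. The new weights are proportional to $e^{b_k}$, with $b_k\in[-3\Gamma,0]$.

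The admissible parameters $(b_k,\mu_k,\Omega_k)_{k\le K}$ form a convex set with at most $Ce^{3L}$ coordinates. Each partial derivative of $\log f_q$ or $\eta_q$ has norm at most $C\Gamma^2$. Both maps are therefore $Ce^{5L}$-Lipschitz in the maximum norm.

For sparsity $s$, at most $n^{2Ks}$ support patterns are needed, each leaving at most $K(2n+s+1)$ free coordinates. For each pattern, choose one admissible point from every grid cell of side $ce^{-6L}$ that contains one. This gives a deterministic set $\mathcal C_s\subset\mathcal G_K$ with
$$\log|\mathcal C_s|\le CK(n+s)L.$$
On the event above, every $q$ with $s(q)\le s$ has a representative $q^\circ\in\mathcal C_s$ such that, at all $N$ measurements,
$$|\log f_q-\log f_{q^\circ}|\le1/N,\qquad|\eta_q-\eta_{q^\circ}|\le1/N. \tag{21}$$

**Union bound.** We use the square-root likelihood argument of [19], with Theorem 2 in place of the Hellinger affinity. For fixed $q^\circ$, independence gives
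$$\mathbb E\exp\Big\{\frac{\mathcal L(q^\circ)-\mathcal L(p)}2+\frac{\kappa mN}n\mathcal R(q^\circ)\Big\}\le(1+e^{-L})^N\le e .$$
There are at most $n^2$ values of $s$. By Markov's inequality, with probability at least $1-\alpha/2$, every $s$ and every $q^\circ\in\mathcal C_s$ satisfy
$$\frac{\kappa mN}n\mathcal R(q^\circ)\le\frac{\mathcal L(p)-\mathcal L(q^\circ)}2+\log|\mathcal C_s|+\log\frac{2en^2}\alpha .$$
By (21), $\mathcal R(q)\le2\mathcal R(q^\circ)+2/N^2$ and $|\mathcal L(q)-\mathcal L(q^\circ)|\le1$. This proves (3).

For the estimator (2), comparison with $p$ gives
$$\mathcal L(p)-\mathcal L(q^*)+C_*KL\,s(q^*)\le C_*KL\,s(p).$$
This proves (4). The last assertion follows directly from (3). ∎

## 5 Proof of Theorem 4

**Removing the labels.** The Varshamov–Gilbert bound provides at least $e^{n/8}$ points of $\{\pm\frac12\}^n$ at mutual distance at least $\sqrt n/2$. Our hypothesis allows us to choose $K$ of them, $\nu_1,\dots,\nu_K$.

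We use equal weights and means within $\sqrt n/8$ of these points. Then $D_{kl}\ge m/16$ for $k\ne l$. Let $z_i$ be the label of signal $i$ and put $\eta_i^\circ=\eta_{z_i}(\Phi_i,y_i)$. By (12) and (9),
$$\mathbb E|\widehat x_i-\eta_i^\circ|^2\le\sum_{k\ne l}\int f_p\rho_k\rho_l|\eta_k-\eta_l|^2\le CK\frac nme^{-cm}.$$
The left side is zero if $K=1$. Otherwise it is an arbitrarily small constant multiple of $n/(mN)$, once the constant in the hypothesis on $m$ is large. Both claimed rates are at least $n/(mN)$. It therefore suffices to prove them for $\mathbb E|\widetilde x_i-\eta_i^\circ|^2$, for each $i$, under a prior on $p$.

**A van Trees inequality** (cf. [20]). Give each component an independent parameter in $[-b,b]^{d_0}$. Its coordinates are independent with density $b^{-1}\cos^2(\pi t/2b)$, which has Fisher information $\pi^2/b^2$.

Reveal all labels. Condition on $z_i=k$ and on the parameters of the other components, and call the remaining parameter $\vartheta$. The score of the joint density is $G=G_0+\sum_jG_j$, where $G_0$ is the prior score and $G_j$ is the score of observation $j$. The $G_j$ are independent and centered given $\vartheta$.

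For a vector $T$ and a matrix $U$ depending only on the data, integration by parts in $\vartheta$ gives $\mathbb E[(T-U\vartheta)'UG]=\mathbb E\|U\|_F^2$. Hence
$$\mathbb E|T-U\vartheta|^2\ge\frac{(\mathbb E\|U\|_F^2)^2}{\mathbb E|UG|^2}. \tag{22}$$
Below, $\Phi,P,Q,R,y$ refer to signal $i$, and $T=Q(\widetilde x_i-\nu_k)$.

**For the means.** Take $\Sigma_k=I$, $\mu_k=\nu_k+\vartheta$, $d_0=n$, $b=1/8$ and $U=Q$. Then $Q(\eta_i^\circ-\nu_k)=U\vartheta$ and $\|U\|_F^2\ge n/2$.

We have $UG_i=0$, because $G_i$ lies in the row space of $\Phi$. For $j\ne i$, $\mathbb E|G_j|^2\le m/K$. Thus the right side of (22) is at least $cn^2/(n+Nm/K)$, which proves the first claim.

This also proves the second claim when $s\le4n$, since its hypothesis implies $N\ge Kn/m$.

**For the precision matrices.** Suppose $s>4n$. Take a circulant graph on $n$ vertices of degree $g=2\lfloor s/(2n)\rfloor$. It has $d_0=ng/2\in[s/4,s/2]$ edges. Let $\Theta(\vartheta)$ be the symmetric matrix with entries $\vartheta$ on these edges and zeros elsewhere. Set
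$$\mu_k=\nu_k,\qquad\Omega_k=I+\Theta(\vartheta),\qquad b^2=\varepsilon^2\frac{Kn^2}{m^2N},$$
where $\varepsilon\le1/2$ will be chosen last. The hypothesis on $N$ gives $bg\le\varepsilon$. Hence $\|\Theta(\vartheta)\|\le\varepsilon$, and the component is admissible.

Put $r=y-\Phi\nu_k$ and $v=\Phi'(I+R)^{-1}r$, and define $U\omega=-Q\Theta(\omega)v$. Given $(\vartheta,\Phi)$, the vector $v$ is centered Gaussian with covariance between $cP$ and $CP$. For traceless $\Theta$, (8) gives $\mathbb E\|Q\Theta P\|_F^2=na_2\|\Theta\|_F^2$. Since $m\le n/2$, every fixed $\omega$ satisfies
$$\mathbb E[|U\omega|^2\mid\vartheta]\asymp\frac mn|\omega|^2. \tag{23}$$
In particular, $\mathbb E\|U\|_F^2\asymp md_0/n$.

Given $z_j=k$, $\Phi_j$ and $\vartheta$, each coordinate of $G_j$ is a centered Gaussian quadratic form. Its variance is at most $C\|\Phi_j\Sigma_kE\Sigma_k\Phi_j'\|_F^2$, where $E$ is the adjacency matrix of one edge. By (8), this variance has mean at most $Cm^2/n^2$. Therefore
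$$\mathbb E|G-G_i|^2\le Cd_0\Big(\frac1{b^2}+\frac{Nm^2}{Kn^2}\Big)\le\frac{Cd_0}{b^2}.$$
As $G-G_i$ is independent of $U$ given $\vartheta$, (23) gives $\mathbb E|U(G-G_i)|^2\le Cmd_0/(nb^2)$.

For the remaining term, Cauchy–Schwarz in each row gives
$$|UG_i|^2\le\sum_{a=1}^n\Big(\sum_{t\sim a}G_{i,at}^2\Big)\Big(\sum_{t\sim a}v_t^2\Big),$$
where $\sim$ denotes adjacency. Given $(\vartheta,\Phi)$, the fourth moments of $G_{i,at}$ and $v_t$ are at most $C$ and $CP_{tt}^2$, respectively. Thus $\mathbb E|UG_i|^2\le Cmg^2\le Cmd_0/(nb^2)$. Now (22) yields
$$\mathbb E|T-U\vartheta|^2\ge c\,\frac mn\,d_0b^2,$$
with $c$ independent of $\varepsilon$.

It remains to compare $U\vartheta$ with the oracle. Write $\Theta=\Theta(\vartheta)$. Using $\Sigma_k-I=-\Theta\Sigma_k$ and $Q\Phi'=0$,
$$Q(\eta_i^\circ-\nu_k)-U\vartheta=-Q\Theta\big[(\Sigma_k-I)\Phi'S_k^{-1}+\Phi'\{S_k^{-1}-(I+R)^{-1}\}\big]r .$$
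Both $\|\Sigma_k-I\|$ and $\|S_k^{-1}-(I+R)^{-1}\|$ are at most $C\varepsilon$. Also $\mathbb E\|B\Phi'\|_F^2=\frac mn\|B\|_F^2$ for fixed $B$. The displayed vector therefore has second moment at most $C\varepsilon^2\frac mnd_0b^2$.

For small $\varepsilon$, the triangle inequality in $L^2$ gives
$$\mathbb E|\widetilde x_i-\eta_i^\circ|^2\ge c\,\frac mn\,d_0b^2\ge c\,\frac{Kns}{mN}. \qquad ∎$$

## 6 Proof of Theorem 5

We join two heavy components by a light chain of components. A sideways shift of the chain changes its projected density mainly at the ends, where the heavy components hide the change.

Let $t_1,\dots,t_{K-2}$ be the midpoints of an equal partition of $[-1,1]$. Put $a=20\sqrt n\,e_1$ and $\delta=c_3N^{-1/2}$, and define
$$p_\pm=\frac{1-\delta}2\{\mathcal N(a,2I)+\mathcal N(-a,2I)\}+\frac\delta{K-2}\sum_j\mathcal N(t_ja\pm e_2,I).$$
Both belong to $\mathcal G_K$ and have $s(p_\pm)=0$. Write $\Phi=\phi'$ and $T=|\phi'a|$, so that $\mathbb ET^2=400$.

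**The measurement laws are close.** Define $p^\circ_\pm$ by replacing the midpoints with the uniform law on $[-1,1]$. Couple each point to its midpoint. Joint convexity of $H^2$ gives $H^2(p_\pm,p_\pm^\circ)\le C\delta/K^2$.

The measurement density of $p_\pm^\circ$ is $(1-\delta)g_T(y)+\delta b_T(y\mp\phi_2)$, where
$$g_T(y)=\tfrac12\{\mathcal N(y|T,2)+\mathcal N(y|-T,2)\},\qquad b_T(y)=\frac1{2T}\int_{-T}^T\mathcal N(y|t,1)\,dt .$$
Its second part has derivative determined by
$$\dot b_T(y)=\frac{\mathcal N(y|-T,1)-\mathcal N(y|T,1)}{2T}.$$
Hence $|\dot b_T(y+u)|\le Cg_T(y)$ for $|u|\le1$. This follows by comparing Gaussian tails when $T\ge1$, and by first applying the mean value theorem when $T<1$. Therefore $H^2(p_+^\circ,p_-^\circ)\le C\delta^2$.

For small $c_3$, these bounds give $H^2(p_+,p_-)\le1/(4N)$. The two laws of any $N-1$ measurements are then within total variation distance $1/2$.

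**The oracles differ.** Consider the set
$$\mathcal S=\{0.15\le|\phi_1|\le0.2,\quad \phi_2^2\le(1-\phi_1^2)/2,\quad |y|\le1\}.$$
For $n\ge3$, the density of $\phi_1$ is at least $\frac12(1-t^2)^{(n-3)/2}$. Given $\phi_1$, the ratio $\phi_2^2/(1-\phi_1^2)$ has mean $1/(n-1)$. For large $N$, the conditions on $\phi$ therefore have probability at least $c\,(0.96)^{n/2}\ge cN^{-0.03}$.

On $\mathcal S$ we have $3\sqrt n\le T\le4\sqrt n$, so $g_T(y)\le e^{-n}\le1/N$. A fraction at least $c/\sqrt n$ of the midpoints satisfy $|t_jT|\le1$. The chain thus contributes at least $c\delta/\sqrt n$ to each density. Its posterior weight exceeds $1/2$ for large $N$.

Let $w$ be the normalized projection of $e_2$ onto $\{e_1,\phi\}^\perp$. On $\mathcal S$, $w_2\ge1/\sqrt2$. Every covariance is a multiple of $I$, so $w'\eta_k=w'\mu_k$. This equals $0$ for the heavy components and $\pm w_2$ for the chain. Consequently $|\eta_{p_+}-\eta_{p_-}|\ge1/2$ on $\mathcal S$.

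For any estimator and any $i$, bound both risks below using the minimum of the two joint densities. The other $N-1$ measurements have overlap at least $1/2$, so
$$\sum_\pm\mathbb E_{p_\pm}|\widetilde x_i-\widehat x_i|^2\ge\frac14\int_{\mathcal S}\min(f_{p_+},f_{p_-})\,|\eta_{p_+}-\eta_{p_-}|^2\ge\frac{cN^{-0.53}}{\sqrt n}.$$
Averaging over $i$ gives $\mathcal R^*\ge N^{-3/5}$ for all large $N$. ∎
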